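# Exponentially Growing Learning Rates Remove the Overparameterization Slowdown of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant parameters slow down the end of training. In matrix sensing with an overestimated rank, or in a network with duplicated neurons, the loss is quartic in the redundant directions, and a constant learning rate needs order $\varepsilon^{-1/2}$ steps to reach loss $\varepsilon$. The best known remedy based on step sizes needs exact gradients and an adaptive rule (Davis, Drusvyatskiy and Jiang, 2024). Starting from the rescaling argument of Li and Arora (2020), we prove the following for models that fit their data exactly.

- Plain SGD, with batch size one and a schedule fixed before training, reaches loss $\varepsilon$ in $\log^2(1/\varepsilon)$ steps, up to $\log\log$ factors. The schedule mixes short steps with exponentially growing long ones. For standard matrix sensing designs the result holds from random initialization of any scale.
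- Up to the $\log\log$ factors this is optimal, even among rules that adapt to the whole past. For full-batch gradient descent with a predetermined schedule, the complexity is exactly $\Theta(\log^2(1/\varepsilon))$.
- The speedup relies on the symmetry that redundancy creates. We give a loss with fourth-order growth and without that symmetry, on which SGD needs $\varepsilon^{-\Omega(1)}$ steps under every such rule.

## 1 Introduction

Suppose we fit a matrix $M$ of rank $r$ by $UU^\top$, where $U$ has $k$ columns. If $k=r$, gradient descent (GD) converges linearly near a solution. If $k>r$, the loss is quadratic in some directions and quartic in others, and it decays only like $1/t^2$ (Zhuo et al., 2024; Xiong, Ding and Du, 2024). A similar slowdown occurs when several student neurons share the work of one teacher neuron (Richert, Worschech and Rosenow, 2022; Xu and Du, 2023).

Davis, Drusvyatskiy and Jiang (2024) showed that the learning rate (LR) alone can repair this. Near a minimizer with fourth-order growth, short GD steps interlaced with long Polyak steps reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. Their long steps are computed from the exact gradient and the current loss. This leaves open whether the slowdown can be removed for the algorithm that is usually run, which is SGD with a schedule chosen in advance.

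There is a good reason to doubt it. At distance $\rho$ from the solution, a useful long step has LR of order $\rho^{-2}$. A single-sample gradient has noise of order $\rho^2$, while its useful part has order $\rho^3$. So each long step throws the iterate a distance that does not shrink with $\rho$.

Our approach comes from Li and Arora (2020). For scale-invariant networks, they showed that rescaling the weights and the LR together commutes with every minibatch update. An exponentially growing LR is therefore a time-independent algorithm in other coordinates. Since their argument works sample by sample, it rescales the noise along with the signal. Our losses are not scale invariant, but an approximate equivalence of this kind holds for their redundant part. The throw changes that part only by a factor close to one, and short steps repair the rest.

**Theorem 1.1 (Main, Informal).** *Consider noiseless matrix sensing with an overestimated rank, or a smooth model whose quartic directions break a symmetry of every sample loss. There is a predetermined LR schedule such that SGD with any batch size, started near a solution, reaches loss $\varepsilon$ within*
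$$O\Big(\log^2\tfrac1\varepsilon\cdot\log^2\tfrac{\log(1/\varepsilon)}{\delta}\Big)$$
*steps. With probability $1-\delta$, this holds for all small $\varepsilon$ at once.*

The formal statements are Theorems 2.4, 2.6 and 2.7. Corollary 2.8 treats random initialization. The schedule can be described in a line: *take one long step and then a run of short ones; after enough repetitions, double the long step and lengthen the runs.* The loss may spike after each long step, so the guarantee is for predetermined checkpoints.

Section 3 shows that fourth-order growth alone is not enough, so the theorem of Davis, Drusvyatskiy and Jiang has no general analogue for SGD. Section 4 proves the matching lower bounds.

### 1.1 Related Work

Ho et al. (2022) analyzed exponentially increasing step sizes for locally convex losses that are flat to the same order in all directions, and proved linear convergence of full-batch GD. They also point out that such a schedule eventually diverges on a strongly convex loss. Our losses have both kinds of directions and are nonconvex. The method of Davis, Drusvyatskiy and Jiang handles this mixture, and they observed that its long steps grow exponentially. Davis and Drusvyatskiy (2026) give a shorter analysis of adaptive GD in the convex case. Wang, Charisopoulos and Fazel (2026) treat overparameterized Gaussian mixtures with Polyak steps. Alternating long and short steps also appears in Oymak (2021) and Kelner et al. (2022), for problems with a fixed number of curvature scales.

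**Other remedies for overparameterization.** Preconditioning restores linear convergence by changing the update direction (Zhang, Fattahi and Zhang, 2021; Xu et al., 2023). Small initialization gives fast convergence down to an error set by the initial scale (Li, Ma and Zhang, 2018; Stöger and Soltanolkotabi, 2021). We keep the SGD direction, and our initialization does not depend on $\varepsilon$. The fact that symmetries create invariant subspaces for SGD is well known; see Chen et al. (2023). The correction terms in Appendix C are instances of the classical normal form method.

### 1.2 Preliminaries and Notations

A sample $\xi$ has loss $\ell_\xi(\theta)\ge0$, and $f=\mathbb E\,\ell_\xi$ has minimum value $0$. The distribution of $\xi$ may be a population or a finite training set. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Definition 1.2 (SGD).** The update is $\theta_{t+1}=\theta_t-\eta_tg_t(\theta_t)$, where $g_t$ averages $\nabla\ell_\xi$ over a fresh independent minibatch. *Full-batch GD* is the case $g_t=\nabla f$. The rates $\eta_t\ge0$ are *predetermined* if they are fixed numbers. They are *adaptive* if $\eta_t$ may depend on the problem and on everything that happened before minibatch $t$ was drawn.

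We often use Ville's inequality: a nonnegative supermartingale ever exceeds $K$ times its initial value with probability at most $1/K$.

## 2 Deriving the Schedule

Section 2.1 treats homogeneous losses, for which the equivalence is exact. Section 2.2 isolates what survives when some directions are quadratic, and proves that this suffices. Section 2.3 applies the result to overparameterized models.

### 2.1 Rescaling the State: Case of Homogeneous Losses

The following is the computation of Li and Arora, with degree four in place of degree zero.

**Lemma 2.1.** *Suppose $\ell_\xi(c\theta)=c^4\ell_\xi(\theta)$ for all $\xi$ and $c>0$. Then the map $(\theta,\eta)\mapsto(c\theta,c^{-2}\eta)$ commutes with every SGD step. In particular, if $\eta_t=\eta c^{2t}$, then $w_t=c^t\theta_t$ satisfies $w_{t+1}=c\,(w_t-\eta g_t(w_t))$.*

*Proof.* We have $g_t(c\theta)=c^3g_t(\theta)$, so $c\theta-c^{-2}\eta g_t(c\theta)=c(\theta-\eta g_t(\theta))$. ∎

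Thus an exponential LR is a constant LR with *negative* weight decay. Any block of steps that halves $|\theta|^2$ can be repeated with doubled rates to halve it again, with the same chance of success.

### 2.2 Rescaling the State: Case of Mixed Curvature

Now think of $\theta=(u,v)$ with $f\approx|u|^2+|v|^4$. We need a substitute $D\approx|v|^2$ for the squared norm, on which each step acts multiplicatively.

**Definition 2.2 (Gauge).** Let $L\ge1$ and let $\Omega$ be a set of parameters. A state $(\theta,\eta)$ is *admissible* if $\theta\in\Omega$, $f(\theta)\le1/L$ and $\eta\sqrt{f(\theta)}\le1/L$. Write $f,D$ for values at $\theta$, and use primes for values after one SGD step. A function $D:\Omega\to[0,\infty)$ is an *$L$-gauge* if every admissible state satisfies:

- **(G1)** $D\le L\sqrt f$. Almost surely, $\theta'\in\Omega$ and $|\sqrt{f'}-\sqrt f|\le L\eta\sqrt f$.
- **(G2)** If $\eta\le1/L$, then $\mathbb Ef'\le(1-\eta/L)f+L\eta D^2$.
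- **(G3)** $D'=De^Y$, where $|Y|\le L\eta\sqrt f$ and $\mathbb EY\le-\eta D/L+L\eta^2f$.

By (G2), short steps bring $\sqrt f$ down to the order of $D$. The bounds in (G3) then depend only on $\eta D$, so $(D,\eta)$ and $(D/2,2\eta)$ behave alike, as in Lemma 2.1.

**Definition 2.3 (Interlaced exponential schedule).** *Stage $j$ with base rate $\alpha$* consists of $m=\lceil8L/\alpha\rceil$ epochs. Each epoch is one step with LR $2^j\alpha$, followed by $n=\lceil8Lj/\alpha\rceil$ steps with LR $\alpha$.

Given base rates $(\alpha_j)$, let $j_0\ge2$ be the least integer such that $2^{-j}\le\alpha_j$ for all $j\ge j_0$. The schedule runs stages $j_0,j_0+1,\dots$ in order.

**Theorem 2.4.** *Suppose an $L$-gauge exists. Let $\delta\in(0,1/2)$, $\alpha_*=10^{-6}L^{-5}$ and $\alpha_j=\alpha_*/\log(j/\delta)$. Let $\theta_0\in\Omega$ satisfy $f(\theta_0)\le4^{-j_0}/L^2$. With probability at least $1-\delta$, for every $J\ge j_0$,*
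$$f\le100L^2\,4^{-J}\quad\text{at the start of stage }J.$$
*At most $81L^2\alpha_*^{-2}J^2\log^2(J/\delta)$ steps precede that time. For full-batch GD one may take $\alpha_j=\alpha_*$. The bound on $f$ is then certain, and the factor $\log^2(J/\delta)$ disappears.*

Taking $J=O(\log(L/\varepsilon))$ gives the rate in Theorem 1.1. The theorem follows from one lemma, proved in Appendix A.1.

**Lemma 2.5 (One stage).** *Let $j\ge2$ and $s=2^{-j}\le\alpha\le\alpha_*$. Suppose stage $j$ starts in $\Omega$ with $D\le s$ and $f\le100L^2s^2$. Then, except with probability $2je^{-5\alpha_*/\alpha}$, it ends in $\Omega$ with $D\le s/2$ and $f\le100L^2(s/2)^2$. For full-batch GD it always does.*

*Proof of Theorem 2.4.* By (G1), the hypothesis of the lemma holds at stage $j_0$. Its conclusion at stage $j$ is its hypothesis at stage $j+1$. The failure probabilities sum to at most $\sum_{j\ge2}2j(\delta/j)^5\le\delta$. Stage $j$ has $m(n+1)\le81L^2j/\alpha_j^2$ steps. ∎

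### 2.3 Rescaling the State: Case of Overparameterized Models

In *matrix sensing*, $M\succeq0$ is a $d\times d$ matrix of rank $r$ with $1\le r<\min(k,d)$. A sample is a random symmetric matrix $A$, and
$$\ell_A(U)=\tfrac14\langle A,UU^\top-M\rangle^2,\qquad U\in\mathbb R^{d\times k}.$$
The choice $A=xx^\top$ gives a two-layer network with quadratic activation.

**Theorem 2.6 (Matrix sensing).** *Suppose the nonzero eigenvalues of $M$ lie in $[1/\kappa,\kappa]$, that $|A|\le\kappa$ almost surely, and that $f(U)\ge|UU^\top-M|^2/\kappa$ for all $U$. Then there is an $L$-gauge with $L=\mathrm{poly}(\kappa,k)$ and $\Omega\supseteq\{f\le1/L\}$.*

The growth assumption holds under a restricted isometry property of order $k+r$ with any constant below one.

**Theorem 2.7 (Invariant subspace).** *Let $\theta=(u,v)$ be orthogonal coordinates. Suppose the losses $\ell_\xi\ge0$ vanish at $0$ and have uniformly bounded $C^5$ norms on a ball around $0$. Suppose that on this ball:*

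- **(S1)** *$\nabla_v\ell_\xi(u,0)=0$ for every $\xi$ and $u$;*
- **(S2)** *$f(u,v)$ is bounded above and below by positive multiples of $|u|^2+|v|^4$.*

*Then there is a gauge on a neighborhood of $0$.*

Condition (S1) holds whenever $\{v=0\}$ is the fixed subspace of a group of orthogonal symmetries of all the sample losses. Permutations of duplicated neurons are an example. Appendix C proves both theorems, and verifies (S1) and (S2) for tanh networks with duplicated neurons.

**Corollary 2.8 (Random initialization).** *Consider matrix sensing with bounded $A$ in either of these cases:*

1. *the restricted isometry property holds on symmetric matrices of rank at most $2k$, with constant below $1/5$;*
2. *$A=xx^\top$ with $x$ uniform on the unit sphere.*

*Let $U_0$ have any distribution with a density, and let $\delta\in(0,1/2)$. There is a predetermined warm-up with constant LR and finite length such that, if it precedes the schedule of Theorem 2.4, the conclusion of that theorem holds with probability at least $1-2\delta$.*

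The proof is in Appendix B. The warm-up does not depend on $\varepsilon$, and we do not bound its length.

## 3 Example Illustrating the Role of Symmetry

For full-batch GD, fourth-order growth suffices for a nearly linear rate. We now show that for SGD it does not.

**Setting.** Let $u\in\mathbb R$ and $v\in\mathbb R^3$. A sample consists of $b$ uniform on $[-1,1]$ and an independent $\zeta$ uniform on the unit sphere of $\mathbb R^3$. Put
$$\ell(u,v)=\tfrac12e^{2\langle\zeta,v\rangle}\big(u+b|v|^2\big)^2,\qquad\text{so that}\qquad f(u,v)=\frac{\sinh2|v|}{4|v|}\Big(u^2+\frac{|v|^4}3\Big).$$
Every hypothesis of Theorem 2.7 holds except (S1).

*Case 1: No sampling noise.* The function $f$ itself satisfies (S1), so full-batch GD converges locally in $O(\log^2(1/\varepsilon))$ steps.

*Case 2: Noise that respects the symmetry.* If $\zeta$ is replaced by $0$, then (S1) holds and Theorem 2.4 applies to SGD.

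*Case 3: Noise that breaks the symmetry.* For the loss as stated, the rate is polynomial at best.

**Theorem 3.1 (No fast rate without symmetry).** *For every initial point with $v_0\ne0$ there is $c>0$ with the following property. For every adaptive LR rule and every $T\ge1$, SGD with batch size one satisfies $\min_{t\le T}f(\theta_t)\ge c\,T^{-36}$ with probability at least $0.9$.*

The idea is that a step can contract $v$ noticeably only by moving $u$ noticeably. Bringing $u$ back then adds noise to $v$, and the size of this noise does not shrink with $v$. Isotropic noise in three dimensions is unlikely to find the origin by itself. The full proof is in Appendix A.2. We have not optimized the exponent.

## 4 Viewing the Schedule via Lower Bounds

The schedule spends one factor of $\log(1/\varepsilon)$ on the number of scales, and another on the repair after each long step. Both are needed, already for $2\times2$ matrix sensing.

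Let $d=k=2$ and $M=\mathrm{diag}(\mu,0)$ with $\mu\in[1,2]$. Let $A=\sqrt a\,E$, where $a$ is uniform on $[1,2]$ and $E$ is independent and uniform on $\{e_1e_1^\top,\ e_2e_2^\top,\ e_1e_2^\top+e_2e_1^\top\}$. Theorem 2.6 applies with an absolute constant $\kappa$.

A diagonal iterate $U=\mathrm{diag}(u,v)$ stays diagonal and has $f=\frac18((u^2-\mu)^2+v^4)$. With probability $1/3$ each, a step performs
$$u\leftarrow u-\eta a\,u(u^2-\mu),\qquad\text{or}\qquad v\leftarrow v-\eta a\,v^3,\qquad\text{or nothing.}\tag{1}$$
If all rates are at most $\Lambda$ and $v_0^2\le1/(8\Lambda)$, then $v^{-2}$ grows by at most $8\Lambda$ per step. So bounded rates need $\Omega(\varepsilon^{-1/2})$ steps. For unbounded rates we have the following.

**Theorem 4.1 (SGD, adaptive rates).** *There is an absolute constant $c>0$ such that the following holds for $\mu=1$, any $u_0\notin\{0,\pm1\}$, any $v_0\ne0$ and all sufficiently small $\varepsilon$. Under any adaptive rule, SGD with batch size one reaches $f\le\varepsilon$ within $c\log^2(1/\varepsilon)$ steps with probability at most $0.1$.*

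**Theorem 4.2 (GD, predetermined rates).** *Fix $\rho>0$. Suppose a predetermined schedule of length $T$ brings full-batch GD to $f(U_T)\le\varepsilon$ for all $\mu\in[1,2]$, $|u_0-\sqrt\mu|\le\rho$ and $|v_0|\le\rho$. Then $T=\Omega(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

Both proofs are in Appendix A.3.

## 5 Conclusions

Redundancy makes a minimum flat, and it also makes the noise in the flat directions multiplicative. The second fact lets an exponential schedule undo the first. Predetermined SGD then matches the $\log^2(1/\varepsilon)$ guarantee of adaptive full-batch GD up to $\log\log$ factors, and no adaptive rule for SGD improves on it by more than those factors.

We do not know whether the $\log\log$ factors are necessary. Our upper bounds assume exact fitting and bounded samples. Our lower bounds do not cover rules that inspect the current sample before choosing its rate.

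## A Omitted Proofs

### A.1 Omitted Proof in Section 2

*Proof of Lemma 2.5.* Put $B=100L^2$. Number the iterates of the stage $0,\dots,N$, where $N=m(n+1)$. Note that $m\le9L/\alpha$ and $n+1\le9Lj/\alpha$.

**Step 1: An envelope.** At the start of each epoch, and at time $N$, set $\varphi_t=Bs^2$. If the epoch's long step and exactly $i$ of its short steps have been taken, with $0\le i<n$, set
$$\varphi_t=\max\big\{12L^2B\alpha^2e^{-i\alpha/(4L)},\ Bs^2/4\big\}.\tag{2}$$
Let $\tau$ be the first time at which $\theta_t\notin\Omega$, or $f_t>\varphi_t$, or $D_t>2s$. Set $\tau=N+1$ if there is no such time. Since $s\le\alpha\le\alpha_*$, we have $\varphi_t\le1/L$ and $\eta_t\sqrt{\varphi_t}\le1/L$. So every step taken at a time $t<\tau$ is admissible.

Use $\sum_{i\ge0}e^{-i\alpha/(4L)}\le5L/\alpha$ and $js^2\le2s^{3/2}\le2\alpha^{3/2}$ to get
$$V:=\sum_{t<N}\eta_t^2\varphi_t\le m\alpha^2B\big(1+60L^3\alpha+ns^2/4\big)\le9LB\alpha\big(1+60L^3\alpha+5L\sqrt\alpha\big)\le1000L^3\alpha .$$

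**Step 2: Two likely events.** Let $Y_t$ be as in (G3), and let $\mathbb E_t$ denote expectation given the past. Let $\mathcal E_1$ be the event that all partial sums of $(Y_t-\mathbb E_tY_t)\mathbf 1[t<\tau]$ lie in $[-0.1,0.1]$. For $t<\tau$ we have $|Y_t|\le L\eta_t\sqrt{\varphi_t}$. The maximal Azuma–Hoeffding inequality gives
$$\Pr(\mathcal E_1^c)\le2\exp\big(-1/(200L^2V)\big)\le2e^{-5\alpha_*/\alpha}.$$

Call step $t$ *active* if it is short, $t<\tau$ and $f_t\ge8L^2s^2$. At an active step, (G2) gives $\mathbb E_tf_{t+1}\le(1-\alpha/(2L))f_t$, and (G1) gives $|\log(f_{t+1}/f_t)|\le4L\alpha$. Let
$$W_t=\log(f_{t+1}/f_t)+\alpha/(4L)$$
at active steps, and $W_t=0$ otherwise. With $p=1/(32L^3\alpha)$, Jensen's inequality and Hoeffding's lemma give, at active steps,
$$\mathbb E_te^{pW_t}\le\exp\big(-p\alpha/(4L)+8p^2L^2\alpha^2\big)=1 .$$

Let $\mathcal E_2$ be the event that the sum of $W_t$ over every time interval is at most $1$. Ville's inequality, applied from each starting time, gives $\Pr(\mathcal E_2^c)\le Ne^{-p}$. Since $p\ge31250L^2$, we have $N\le81\cdot32^2L^8jp^2\le jp^6\le je^{p/2}$. Hence $\Pr(\mathcal E_2^c)\le je^{-p/2}\le je^{-5\alpha_*/\alpha}$.

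Both events therefore hold except with the stated probability. For full-batch GD they always hold, because $Y_t=\mathbb E_tY_t$ and $W_t\le0$. From now on assume both, and let $t\le\min(\tau,N)$. By (G1), $\theta_t\in\Omega$.

**Step 3: The gauge stays small.** By (G3), $\mathcal E_1$ and the bound $0.2+LV\le1/3$, for all $t'\le t$ we have
$$D_t\le D_{t'}\exp\Big(\frac13-\frac1L\sum_{t'\le q<t}\eta_qD_q\Big).\tag{3}$$
In particular $D_t\le e^{1/3}s<2s$.

**Step 4: The loss stays under the envelope.** Let $t>0$, and let $t_0<t$ be the time of the latest long step. Write $t=t_0+1+i$ with $0\le i\le n$. By (G1),
$$f_{t_0+1}\le(1+L\alpha/s)^2Bs^2\le4L^2B\alpha^2 .$$
If the $i$ short steps since then were all active, $\mathcal E_2$ gives $f_t\le4eL^2B\alpha^2e^{-i\alpha/(4L)}$.

Otherwise let $q$ be the last inactive one. Then $f_{q+1}\le(1+L\alpha)^2\,8L^2s^2\le9L^2s^2$, and $\mathcal E_2$ gives $f_t\le9eL^2s^2\le Bs^2/4$.

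In both cases $f_t$ is at most the right side of (2). For $i=n$ that expression equals $Bs^2/4$, because $e^{-n\alpha/(4L)}\le e^{-2j}\le s^2$. Together with Step 3, this shows $t\ne\tau$. Hence $\tau>N$ and $f_N\le B(s/2)^2$.

**Step 5: The gauge halves.** If $D_{t'}\le s/4$ for some $t'$, then (3) gives $D_N\le s/2$. Otherwise each long step has $\eta_qD_q\ge\alpha/4$, and (3) gives
$$D_N\le s\exp\big(\tfrac13-\tfrac{m\alpha}{4L}\big)\le se^{-5/3}\le s/2 .\qquad∎$$

### A.2 Omitted Proof in Section 3

*Proof of Theorem 3.1.* Write $w_t=u_t+b_t|v_t|^2$ and $h_t=u_{t+1}-u_t$. The update is
$$h_t=-\eta_te^{2\langle\zeta_t,v_t\rangle}w_t,\qquad v_{t+1}=(1+2b_th_t)v_t+h_tw_t\zeta_t .$$
Almost surely $\zeta_t$ is not parallel to $v_t$, and $h_tw_t=0$ forces $h_t=0$. So $v_t\ne0$ for all $t$. Put $\tilde v_t=v_t-\eta_tw_t^2\zeta_t$ and $\gamma=1/(100T)$.

**Step 1: A likely event.** With probability at least $1-4T\gamma=0.96$, the following hold for all $t<T$:

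- (a) the sine of the angle between $\zeta_t$ and $v_t$ is at least $\gamma$;
- (b) $|w_t|\ge\gamma|u_t|$;
- (c) $\prod_{q=t}^{t'}|v_q|/|\tilde v_q|\le1/\gamma$ for all $t'\ge t$.

Indeed, for each $t$, (a) fails with probability $1-\sqrt{1-\gamma^2}\le\gamma$. Failure of (b) requires $|v_t|^2\ge(1-\gamma)|u_t|$ and confines $b_t$ to an interval of length $2\gamma|u_t|/|v_t|^2$. This has probability at most $2\gamma$.

For (c), Newton's shell theorem says that $\mathbb E|v-R\zeta|^{-1}=1/\max(|v|,R)$ for $R\ge0$. Since $\eta_qw_q^2$ is determined before $\zeta_q$ is drawn, the product is a supermartingale in $t'$. So (c) fails with probability at most $\gamma$.

Assume (a), (b) and (c). By (a), for all real $x,y$,
$$|xv_t+y\zeta_t|\ge\gamma\max(|x||v_t|,|y|).\tag{4}$$

**Step 2: Quiet steps achieve little.** Call step $t$ *quiet* if $|u_t|\le1$, $|v_t|\le1$ and $|h_t|\le\gamma^2$. We have
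$$v_{t+1}-\tilde v_t=2b_th_tv_t+h_tw_t\big(1-e^{-2\langle\zeta_t,v_t\rangle}\big)\zeta_t .$$
At a quiet step this has norm at most $16\gamma^2|v_t|$, which by (4) is at most $16\gamma|\tilde v_t|$. By (c) and $(1-16\gamma)^T\ge1/2$, any run of consecutive quiet steps multiplies $|v|$ by at least $\gamma/2$.

**Step 3: The last step that is not quiet.** Let $\rho=\min(\gamma^9,\gamma|v_0|/3)$. Suppose that $|u_n|\le\rho$ and $|v_n|\le\rho$ for some $n\le T$. By Step 2, some step before time $n$ is not quiet. Let $\sigma$ be the last one. Step 2 also gives $|v_t|\le2\gamma^8$ for $\sigma<t\le n$.

For $\sigma\le t<n$, (4) and (b) give $\gamma^2|h_t||u_t|\le|v_{t+1}|\le2\gamma^8$. So one of $|h_t|$ and $|u_t|$ is at most $\sqrt2\gamma^3$. In either case $|u_t|\le|u_{t+1}|+\sqrt2\gamma^3$. Going backwards from $n$,
$$|u_t|\le\rho+\sqrt2\,T\gamma^3\le\gamma^2/2\qquad(\sigma\le t\le n).$$
Hence $|h_\sigma|\le\gamma^2$. Now (4) gives $\gamma(1-2\gamma^2)|v_\sigma|\le|v_{\sigma+1}|\le2\gamma^8$, so $|v_\sigma|\le1$. Thus step $\sigma$ is quiet, a contradiction.

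So $\max(|u_n|,|v_n|)>\rho$ for all $n\le T$, and $f(\theta_n)\ge\rho^4/6\ge c\,T^{-36}$. ∎

### A.3 Omitted Proofs in Section 4

**Lemma A.1.** *Let $Z\subset\mathbb R$ have at most three points, let $x\notin Z$, and let $a$ be uniform on $[1,2]$. For every real $y$,*
$$\mathbb E\,\mathrm{dist}(x-ay,Z)^{-1/2}\le17\max\big(\mathrm{dist}(x,Z),|y|\big)^{-1/2}.$$

*Proof.* If $|y|\le\mathrm{dist}(x,Z)/4$, the distance at most halves. Otherwise $|y|$ is at least a quarter of the maximum on the right. The point $x-ay$ is uniform on an interval of length $|y|$, so each point of $Z$ contributes at most $2\sqrt2|y|^{-1/2}$. Finally, $12\sqrt2<17$. ∎

*Proof of Theorem 4.1.* Let $e(u)=\mathrm{dist}(u,\{0,\pm1\})$, and note that $|u(u^2-1)|\ge\frac34e(u)$. Given that a step of (1) updates $u$, Lemma A.1 yields
$$\mathbb E\,e(u')^{-1/2}\le20\max(1,\eta)^{-1/2}e(u)^{-1/2}.$$
Given that it updates $v$,
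$$\mathbb E|v'|^{-1/2}\le\min\big\{17|v|^{-1/2},\ |v|^{-1/2}+23\eta^{1/4}\big\}.$$
The first bound is Lemma A.1, and it implies the second when $\eta v^2>1/4$. When $\eta v^2\le1/4$, the second follows from $(1-2\eta v^2)^{-1/2}\le1+2\eta v^2$.

Put $\Lambda=\varepsilon^{-1/4}$ and $T=\lfloor\log^2(1/\varepsilon)\rfloor$. Among the first $t$ steps, let $N^u_t$ and $N^v_t$ count those with $\eta>\Lambda$ that update $u$ and $v$ respectively. For $t\le T$, the following are nonnegative supermartingales:
$$P_t=20^{-t}\Lambda^{N^u_t/2}e(u_t)^{-1/2},\qquad Q_t=17^{-N^v_t}|v_t|^{-1/2}+23\Lambda^{1/4}(T-t),\qquad R_t=(3/2)^{N^v_t}2^{-N^u_t}.$$
For $R_t$ we use that the rate is chosen before the sample. With probability at least $0.9$, none of the three exceeds $30$ times its initial value.

On this event, suppose $f(U_t)\le\varepsilon$ for some $t\le T$. Then $|v_t|^{-1/2}\ge(8\varepsilon)^{-1/8}$, whereas $Q_0=\varepsilon^{-1/16-o(1)}$. So $N^v_t\ge c_1\log(1/\varepsilon)$. The bound on $R_t$ then gives $N^u_t\ge c_2\log(1/\varepsilon)$. Since $e(u_t)\le1$, the bound on $P_t$ gives
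$$t\log20\ge\tfrac18N^u_t\log(1/\varepsilon)-O(1).$$
For small $\varepsilon$, the constants $c_1,c_2>0$ can be taken absolute. ∎

*Proof of Theorem 4.2.* We may assume $T\le\log^2(1/\varepsilon)$. The GD update is $u'=u-\frac\eta2u(u^2-\mu)$ and $v'=v-\frac\eta2v^3$. We use Bernstein's inequality: a polynomial $P$ of degree at most $n$ satisfies $|P'(0)|\le(n/\rho)\max_{[-\rho,\rho]}|P|$.

The final value $u_T$ is a polynomial in $u_0$ of degree at most $3^T$. It is bounded by $2$ when $|u_0-\sqrt\mu|\le\rho$. Its derivative at $\sqrt\mu$ therefore satisfies
$$\prod_t|1-\eta_t\mu|\le2\cdot3^T/\rho .$$
Take logarithms and integrate over $\mu\in[1,2]$. The integral of $\log|1-\eta\mu|$ is at least $-\log2$ when $\eta\le1/4$, and is always at least $\log\eta-1-\log2$. Hence
$$\sum_t\max(0,\log\eta_t)=O(T+1).\tag{5}$$

The possible values of $v_t$ form an interval $[-\rho_t,\rho_t]$, with $\rho_0=\rho$ and $\rho_T\le(8\varepsilon)^{1/4}$. Bernstein's inequality for cubics gives $\rho_{t+1}\ge\rho_t/3$. Following the endpoint gives $\rho_{t+1}\ge\rho_t(1-\eta_t\rho_t^2)$.

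Consider the times after the last one at which $\rho_t\ge\varepsilon^{1/8}$. The steps at those times with $\eta_t\le\varepsilon^{-1/8}$ together multiply $\rho_t$ by at least $(1-\varepsilon^{1/8})^T\ge1/2$. So $\Omega(\log(1/\varepsilon))$ steps must have $\eta_t>\varepsilon^{-1/8}$. The left side of (5) is then $\Omega(\log^2(1/\varepsilon))$. ∎

## B Other Results

Here and in Appendix C.2 we write $X=UU^\top$, $\Delta=X-M$ and $\mathcal H\Delta=\mathbb E[\langle A,\Delta\rangle A]$. We also write $|Z|_{\mathcal H}^2=\langle Z,\mathcal HZ\rangle$. Then
$$f=\tfrac14|\Delta|_{\mathcal H}^2,\qquad\nabla f=(\mathcal H\Delta)U,\qquad\nabla^2f[E,E]=\tfrac12|UE^\top+EU^\top|_{\mathcal H}^2+\langle\mathcal H\Delta,EE^\top\rangle .$$

*Proof of Corollary 2.8.* In case 2, $\mathcal H\Delta$ is a positive multiple of $2\Delta+(\mathrm{tr}\,\Delta)I$. So Theorem 2.6 applies in both cases. We first check that each critical point with $\Delta\ne0$ has a direction of negative curvature.

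*Case 1.* This is the argument of Ge, Jin and Zheng (2017). Choose $Y\in\mathbb R^{d\times k}$ with $YY^\top=M$ and $U^\top Y$ symmetric positive semidefinite, and put $E=U-Y$. They prove that such a pair satisfies $|EE^\top|^2\le2|\Delta|^2$.

We have $UE^\top+EU^\top=\Delta+EE^\top$, and at a critical point this matrix is orthogonal to $\mathcal H\Delta$. Hence
$$\nabla^2f[E,E]=\tfrac12|EE^\top|_{\mathcal H}^2-\tfrac32|\Delta|_{\mathcal H}^2 .$$
This is negative when the isometry constant is below $1/5$.

*Case 2.* Scale $f$ so that $\mathcal H\Delta=2\Delta+\tau I$, where $\tau=\mathrm{tr}\,\Delta$. At a critical point $(2X-2M+\tau I)X=0$, so $X$ and $M$ commute. Let $x_i$ and $\mu_i$ be their eigenvalues in a common orthonormal eigenbasis $(e_i)$, and let $\mathcal I=\{i:x_i>0\}$. Then $x_i=\mu_i-\tau/2$ on $\mathcal I$, and
$$(1+|\mathcal I|/2)\,\tau=-\sum_{i\notin\mathcal I}\mu_i .$$
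Since $\Delta\ne0$, some $j\notin\mathcal I$ has $\mu_j>0$, and $\tau<0$.

Take $E=e_jz^\top$ for a unit vector $z$. If $|\mathcal I|<k$, choose $z$ with $Uz=0$. The curvature is then $\tau-2\mu_j<0$. If $|\mathcal I|=k$, some $i\in\mathcal I$ has $\mu_i=0$. Choose $z=U^\top e_i/\sqrt{x_i}$. The curvature is then $2x_i+\tau-2\mu_j=-2\mu_j<0$.

*The warm-up.* The function $f$ is a coercive polynomial, so by Łojasiewicz's theorem each gradient flow trajectory converges to a critical point. Lee et al. (2019) prove the following for a $C^1$ map with everywhere invertible Jacobian: only a null set of orbits converge to fixed points where the Jacobian has an eigenvalue of modulus above one. Applied to the time-one map of the flow, this shows that $f\to0$ along the flow from almost every $U_0$.

Choose a time $t_*$ at which the flow has $f<4^{-j_0}/(2L^2)$ with probability at least $1-\delta/2$. Run SGD with LR $h$ for $\lceil t_*/h\rceil$ steps. For fixed $U_0$, stop it if it leaves a ball whose interior contains the flow trajectory. The accumulated noise is a martingale with second moment $O(h)$. By the inequalities of Doob and Gronwall, the last iterate converges in probability to the flow at time $t_*$ as $h\to0$. By dominated convergence over $U_0$, some $h>0$ gives $f\le4^{-j_0}/L^2$ with probability at least $1-\delta$. Now apply Theorem 2.4. ∎

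## C Gauges in Overparameterized Models

### C.1 A Sufficient Condition

**Lemma C.1.** *Let $D_0:\Omega\to[0,\infty)$ and $C\ge1$. Suppose that whenever $\theta\in\Omega$, $f\le1/C$ and $\eta\sqrt f\le1/C$, the step $\theta'=\theta-\eta g$ stays in $\Omega$ and satisfies:*

1. *$|g|\le C\sqrt f$ and $|f'-f+\eta\langle\nabla f,g\rangle|\le C\eta^2f$;*
2. *$D_0\le C\sqrt f$ and $f\le C(|\nabla f|^2+D_0^2)$;*
3. *$D_0'=D_0e^{Y_0}$, where $|Y_0|\le C\eta\sqrt f$ and $\mathbb EY_0\le-\eta D_0/C+C(\eta+\eta^2)f$.*

*Then $D=D_0e^{C^2f}$ is an $L$-gauge with $L=\mathrm{poly}(C)$.*

*Proof.* Take $L$ large enough that admissible states have $D_0\le D\le2D_0$ and $D_0\le1/(2C^3)$.

Condition 1 gives $|f'-f|\le(C^2\eta+C\eta^2)f$. To get (G1), bound $|\sqrt{f'}-\sqrt f|$ by $|f'-f|/\sqrt f$ when $\eta\le1$, and by $\sqrt{|f'-f|}$ when $\eta>1$.

Conditions 1 and 2 give
$$\mathbb Ef'-f\le-\eta f/C+\eta D_0^2+C\eta^2f,$$
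which implies (G2).

Finally put $Y=Y_0+C^2(f'-f)$. Then $|Y|\le\mathrm{poly}(C)\,\eta\sqrt f$. In $\mathbb EY$ the two terms $\pm C\eta f$ cancel, leaving
$$\mathbb EY\le-\eta D_0/C+C^2\eta D_0^2+(C+C^3)\eta^2f\le-\eta D/(4C)+2C^3\eta^2f .$$
This is (G3). ∎

In both applications below, $D_0=0$ implies $D_0'=0$, and in that case we take $Y_0=0$.

### C.2 Matrix Sensing

*Proof of Theorem 2.6.* Here $O(\cdot)$ hides factors polynomial in $\kappa$ and $k$. Let $R=|\Delta|$, which is comparable to $\sqrt f$. Let $\Omega$ be the set where $R$ is below a small inverse polynomial. A step has $g=GU$, where $G$ is symmetric, $|G|=O(R)$ and $\mathbb EG=\mathcal H\Delta$. Thus
$$X'=(I-\eta G)X(I-\eta G).$$
We may assume $\eta R$ is small. Expanding $f'$ gives condition 1 of Lemma C.1, and $U'\in\Omega$ once $C$ is large enough.

**The gauge.** Use blocks in which $M=\mathrm{diag}(\Sigma,0)$ with $\Sigma\succ0$. Let $\mathcal T$ be the space of symmetric matrices with zero $(2,2)$ block, and let $\Pi$ be the orthogonal projection onto it. The Schur complement
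$$S=X_{22}-X_{21}X_{11}^{-1}X_{12}$$
is positive semidefinite and has rank at most $k-r$. With $\iota S=\mathrm{diag}(0,S)$, we have
$$\Delta=\Pi\Delta+\iota S+O(R^2).\tag{6}$$

Take any $Z\in\mathcal T$ and any $S\succeq0$ of rank at most $k-r$. For small $t>0$, a correction of order $t^2$ to the $(2,2)$ block makes $M+t(Z+\iota S)$ positive semidefinite of rank at most $k$. Letting $t\to0$ in the growth assumption gives
$$|Z+\iota S|_{\mathcal H}^2\ge(4/\kappa)\big(|Z|^2+|S|^2\big).\tag{7}$$
In particular, $\Pi\mathcal H$ has an inverse on $\mathcal T$ of norm $O(1)$. So there is a linear map $S\mapsto Z(S)\in\mathcal T$ of norm $O(1)$ such that $\hat S=Z(S)+\iota S$ satisfies $\Pi\mathcal H\hat S=0$.

The map $\mathcal MZ=MZ+ZM$ satisfies $\mathcal M=\mathcal M\Pi$, and it too has an inverse on $\mathcal T$ of norm $O(1)$. Define
$$D_0=\mathrm{tr}\,S+2\langle\mathcal M^{-1}\Pi\Delta,\ Z(S)\rangle=(1+O(R))\,\mathrm{tr}\,S .$$

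**Condition 2.** We have $\mathrm{tr}\,S\le\sqrt k\,|S|=O(R)$. Also $(\nabla f)U^\top=(\mathcal H\Delta)M+O(R^2)$, so $|\Pi\mathcal H\Delta|=O(|\nabla f|+R^2)$. By (6) and the invertibility of $\Pi\mathcal H$ on $\mathcal T$, it follows that $R=O(|\nabla f|+\mathrm{tr}\,S+R^2)$. The term $R^2$ can be absorbed on the left.

**Condition 3.** Put $\omega=(\eta+\eta^2)R^2$. Write $X=PP^\top+WW^\top$ with
$$P=\begin{pmatrix}X_{11}\\X_{21}\end{pmatrix}X_{11}^{-1/2},\qquad W=\begin{pmatrix}0\\S^{1/2}\end{pmatrix}.$$
Let $P'=(I-\eta G)P$ and $W'=(I-\eta G)W$, with subscripts $1$ and $2$ for their upper and lower blocks. The matrix $K=(-P_2'P_1'^{-1},\ I)$ annihilates $P'$, and its left block is $O(R+\eta R)$.

Congruence by the block triangular matrix with rows $(I,0)$ and $K$ preserves the Schur complement. Therefore
$$S'=KW'\big(I-W_1'^\top X_{11}'^{-1}W_1'\big)(KW')^\top .$$
Here $W_1'=-\eta G_{12}S^{1/2}$ and $KW'=(I-\eta G_{22}+O(\omega))S^{1/2}$. So, with the error measured in nuclear norm,
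$$S'=S-\eta(G_{22}S+SG_{22})+O(\omega\,\mathrm{tr}\,S).$$
Moreover $\Delta'=\Delta-\eta\mathcal MG+O(\omega)$, so $\mathcal M^{-1}\Pi\Delta'=\mathcal M^{-1}\Pi\Delta-\eta\Pi G+O(\omega)$. Combining these,
$$D_0'=D_0-2\eta\langle G,\hat S\rangle+O(\omega\,\mathrm{tr}\,S).$$
Hence $|D_0'/D_0-1|=O(\eta R)$.

By (6), $\Delta-\hat S$ lies within $O(R^2)$ of $\mathcal T$, and $\mathcal H\hat S$ is orthogonal to $\mathcal T$. With (7), this gives
$$\mathbb E\langle G,\hat S\rangle=\langle\Delta,\mathcal H\hat S\rangle=|\hat S|_{\mathcal H}^2+O(R^2\,\mathrm{tr}\,S)\ge\frac{4(\mathrm{tr}\,S)^2}{\kappa k}-O(R^2\,\mathrm{tr}\,S).$$
Divide by $D_0$ and use $\log(1+x)\le x$ to obtain condition 3. ∎

### C.3 Models with an Invariant Subspace

*Proof of Theorem 2.7.* Let $\Omega$ be a small ball around $0$, and put $R=|u|+|v|^2$. By (S2), $R$ is comparable to $\sqrt f$, and $\nabla^2_{vv}f(0)=0$.

Each $\nabla^2_{vv}\ell_\xi(0)$ is positive semidefinite, so it vanishes almost surely. Since $\ell_\xi(0,v)\ge0$, the cubic term of $\ell_\xi(0,v)$ vanishes as well. Thus $\nabla^2_{vv}\ell_\xi=O(R)$. By (S1), $\nabla^2_{uv}\ell_\xi(0)=0$ and $\nabla_v\ell_\xi(u,v)=\int_0^1\nabla^2_{vv}\ell_\xi(u,tv)\,v\,dt$. So every minibatch gradient satisfies
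$$|g_u|=O(R),\qquad|g_v|=O(R|v|).\tag{8}$$
This gives condition 1 of Lemma C.1. It also gives $\theta'\in\Omega$ when $f$ and $\eta\sqrt f$ are small.

Let $\frac12u^\top Hu$, $\langle u,b(v)\rangle$ and $q(v)$ be the Taylor terms of $f$ whose degrees in $(u,v)$ are $(2,0)$, $(1,2)$ and $(0,4)$. By (S2), $H\succ0$. Taylor's theorem and the integral formula above give
$$\nabla_uf=Hu+b(v)+O(R|v|+R^2),$$
$$\langle v,\nabla_vf\rangle=2\langle u,b(v)\rangle+4q(v)+|v|^2\,O(R|v|+R^2).$$
Define
$$D_0=|v|^2-4\langle u,H^{-1}b(v)\rangle=(1+O(|u|))\,|v|^2 .$$
The expansion of $\nabla_uf$ gives condition 2. By (8),
$$D_0'-D_0=-2\eta\langle v,g_v\rangle+4\eta\langle g_u,H^{-1}b(v)\rangle+|v|^2\,O\big((\eta+\eta^2)R^2\big).$$
This is $O(\eta R|v|^2)$. In its expectation the terms $\langle u,b(v)\rangle$ cancel, leaving
$$\mathbb ED_0'-D_0=-8\eta\,\hat q(v)+|v|^2\,O\big(\eta R|v|+(\eta+\eta^2)R^2\big),\qquad\hat q=q-\tfrac12\langle b,H^{-1}b\rangle .$$
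By (S2),
$$\hat q(v)=\lim_{t\to0}t^{-4}f\big(-t^2H^{-1}b(v),\,tv\big)\ge c|v|^4$$
for some $c>0$. Bound $R|v|$ by $\beta|v|^2+R^2/\beta$ with $\beta$ small, and divide by $D_0$. This gives condition 3. ∎

**Networks with duplicated neurons.** Let the teacher be $\sum_j\sigma(\langle w_j^*,x\rangle)$ with $\sigma=\tanh$, where the $w_j^*$ are nonzero and distinct up to sign. Let the student be $\sum_j\frac1{m_j}\sum_{i=1}^{m_j}\sigma(\langle w_{ji},x\rangle)$, with the $w_{ji}$ trained under squared loss. Assume $x$ is bounded and has a density.

Write $w_{ji}=w_j^*+u_j+v_{ji}$ with $\sum_iv_{ji}=0$. Up to a rescaling of the $u_j$, these are orthogonal coordinates. Equal neurons in a group receive equal gradients, which is (S1).

For (S2), put $S_j=\frac1{m_j}\sum_iv_{ji}v_{ji}^\top$. The residual is
$$\sum_j\Big[\sigma'(\langle w_j^*,x\rangle)\langle u_j,x\rangle+\tfrac12\sigma''(\langle w_j^*,x\rangle)\,x^\top S_jx\Big]+O(|u|^2+|v|^3).$$
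Since $\sum_j|S_j|$ is comparable to $|v|^2$, it suffices to show that the sum is an injective linear function of the vectors $u_j$ and symmetric matrices $S_j$.

Suppose the sum vanishes almost surely. By analyticity it vanishes for all $x$. Restrict it to a line $x=te$ for which the numbers $|\langle w_j^*,e\rangle|$ are nonzero and distinct, and continue it meromorphically in $t$. Suppose some $j$ has $(\langle u_j,e\rangle,\,e^\top S_je)\ne(0,0)$, and take such a $j$ with the largest $|\langle w_j^*,e\rangle|$. At $t=\mathrm i\pi/(2\langle w_j^*,e\rangle)$, its term has a pole of order two or three, while the other terms are regular. This is impossible. Since almost every $e$ qualifies, all $u_j$ and $S_j$ vanish. So (S2) holds, and Theorem 2.4 applies.
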